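\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Span}{\operatorname{Span}}

\begin{document}
\title[The price of descent]{Stochastic gradient descent with adaptive stepsizes: the price of descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Kaczmarz method with adaptive stepsizes (RKAS) is stochastic gradient descent with an exact line search on the full objective. We determine what such stepsizes can achieve on finite sums of convex $L$-smooth functions, in unrestricted dimension and with one independently sampled gradient per step. Let $\sigma^2$ bound the gradient variance at a minimizer, let $D$ bound the radius of the initial level set, and let $\eps\le LD^2/400$. If no step may increase the objective by more than $\tau$, the optimal worst-case number of steps for reaching accuracy $\eps$ with probability $1/2$ is, up to absolute constants,
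\[
\Big(\frac{LD^2}{\eps}+\frac{\sigma^2D^2}{\eps^2}\Big)\min\Big\{\frac{LD^2}{\eps},\,1+\sqrt{\frac{LD^2}{\tau}}\Big\}.
\]
The lower bound holds even for rules that know the solution and all future samples. Thus, for $\sigma>0$, requiring descent slows the worst-case rate from $k^{-1/2}$ to $k^{-1/3}$, and exact line search is optimal among descent rules. Under strong convexity the loss is one factor of the condition number. We also prove that, in high dimension, the rate of RKAS is optimal up to a constant among rules that never increase the residual. Finally, exact minimization over three suitable directions gives a descent method with no parameters that attains the unrestricted convex bound.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in scientific computing and machine learning have the form
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\sum_{i=1}^m\pi_if_i(x),
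\end{equation}
where $\pi$ is a probability vector. \emph{Stochastic gradient descent} (SGD) \cite{RM} draws independent indices $i_k$ from $\pi$ and iterates
\begin{equation}\label{sgd}
x^{k+1}=x^k-\alpha_kg^k,\qquad g^k=\nabla f_{i_k}(x^k).
\end{equation}
For a linear system $Ax=b$, this is the \emph{randomized Kaczmarz} (RK) method \cite{SV,NSW}. With a constant stepsize, RK does not converge when the system is inconsistent \cite{Nee}.

Zeng, Han, Su, and Xie \cite{ZHSX} removed this obstacle by choosing the stepsize that minimizes the full residual along the sampled row. Their method, RKAS, needs no tuning, never increases the residual, and converges linearly on every system. Its iteration bound, however, exceeds that of the \emph{randomized extended Kaczmarz} (REK) method \cite{ZF} by the factor $\|A\|_2^2/\sigma_{\min}^2(A)$. The recent variance-reduced method of \cite{XQH} avoids this factor by changing the search direction. The paper \cite{ZHSX} closes by asking for the design and analysis of adaptive stepsizes for SGD on general convex and strongly convex functions.

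A large literature on stochastic line search also accepts a step only if the objective decreases, or increases by at most a small tolerance \cite{CS,PS,BCS,JSX}; see also \cite{BCS26}. It provides upper bounds, usually with growing mini-batches. There is also evidence that greedy stepsizes can be poor. Wu et al.\ \cite{WRLG} observed a \emph{short-horizon bias} in a noisy quadratic model. Collins-Woodfin et al.\ \cite{CW} showed that an idealized line search can be arbitrarily slower than the best constant stepsize in high-dimensional least squares. These results concern particular rules, while sharp analyses such as \cite{GS} concern predetermined schedules. They leave open whether a better rule could combine descent with the speed of tuned SGD.

In this paper, we show that no stepsize rule can do so, and we determine the loss. Table~\ref{tab} summarizes Theorems~\ref{main} and~\ref{main-sc}. Descent multiplies the complexity of SGD by a condition number, which is the pattern seen in the comparison of RKAS with REK. Moreover, a small tolerance does not remove the loss. To match tuned SGD in the worst case, a rule must permit single increases of order $LD^2$, however small the target accuracy is.

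\begin{table}[h]
\caption{Optimal worst-case number of steps of \eqref{sgd}, up to absolute constants, for the classes of Section~2 and small $\eps$. Here $N=LD^2/\eps+\sigma^2D^2/\eps^2$ and $\kappa=L/\mu$. The first line is classical.}
\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|l|l}
\hline
objective & increase allowed per step & steps\\
\hline
convex & any & $N$\\
convex & $\eps$ & $N\sqrt{LD^2/\eps}$\\
convex & none & $N\,LD^2/\eps$\\
$\mu$-strongly convex & none & $\kappa\big(\kappa\log(\Delta/\eps)+\sigma^2/(\mu\eps)\big)$\\
\hline
\end{tabular}
\end{table}

We then ask which changes to the iteration help. Under a sufficient decrease condition, neither mini-batches nor a fixed number of stored gradients improve the order $\eps^{-3}$. Optimizing a momentum term exactly does not improve it either. In contrast, adding the total displacement and the sum of all past gradients to the search space removes the loss in the convex case. These two directions come from Nemirovski's deterministic method \cite{Nem,NZ}.

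Section 2 fixes the setting. Section 3 proves the bounds for stepsize rules and applies them to RKAS. Section 4 treats larger search spaces, and Section 5 discusses what remains open.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $[d]=\{1,\ldots,d\}$, and $y_-=\min\{y,0\}$. For a matrix $A$, the symbols $A_{i,:}$, $A^\dagger$, $\|A\|_2$, $\|A\|_F$, and $\sigma_{\min}(A)$ denote its $i$-th row, pseudoinverse, spectral norm, Frobenius norm, and smallest nonzero singular value. The letters $c$ and $C$ denote positive absolute constants.

\subsection{The problem classes}
Each $f_i$ is convex with $L$-Lipschitz gradient, and $L_f\le L$ is a Lipschitz constant of $\nabla f$. We assume that $f$ has a minimizer $x^*$ with $\E\|\nabla f_i(x^*)\|^2\le\sigma^2$. Put $\delta(x)=f(x)-f(x^*)$, and call $x$ an \emph{$\eps$-solution} if $\delta(x)\le\eps$.

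The class $\mathcal F(L,\sigma,D)$ consists of such problems together with a starting point $x^0$ satisfying
\begin{equation}\label{level}
\|x-x^*\|\le D\quad\text{whenever } f(x)\le f(x^0).
\end{equation}
The class $\mathcal F_\mu(L,\sigma,\Delta)$ consists of those for which $f$ is $\mu$-strongly convex and $\delta(x^0)\le\Delta$. In both classes $m$, $n$, and $\pi$ are arbitrary. Throughout,
\[
K=\frac{LD^2}{\eps},\qquad N=\frac{LD^2}{\eps}+\frac{\sigma^2D^2}{\eps^2},\qquad \kappa=\frac L\mu .
\]
The quantity $N$ is the familiar complexity of tuned SGD; see \cite{GG,WS}.

The standard inequality
\[
\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le 2L\big(f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big)
\]
gives, after averaging,
\begin{equation}\label{second}
\E\|\nabla f_i(x)\|^2\le Q(x):=4L\delta(x)+2\sigma^2 .
\end{equation}
Hence, for every fixed $\eta$,
\begin{equation}\label{onestep}
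\E\,\delta\big(x-\eta\nabla f_i(x)\big)\le\delta(x)-\eta\|\nabla f(x)\|^2+\tfrac12L_f\eta^2Q(x).
\end{equation}

\subsection{Stepsize rules}
A \emph{rule} is any choice of real random variables $\alpha_k$ in \eqref{sgd}. They may have either sign, and they may depend on the whole problem and on all indices, including future ones. A rule has \emph{tolerance} $\tau\in[0,\infty]$ if, almost surely,
\[
f(x^{k+1})\le f(x^k)+\tau\quad\text{for all }k .
\]
A \emph{descent rule} has tolerance $0$. A line search on the sampled function $f_{i_k}$ alone, as in \cite{Vas}, is in general not a descent rule.

We count sampled gradients and do not charge for evaluations of $f$. A family of methods \emph{needs $B$ samples} on a class if there is a problem in the class on which each method of the family, with probability greater than $1/2$, produces no $\eps$-solution from fewer than $B$ samples.

\subsection{The RKAS method}
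For a linear system, take
\[
f_i(x)=\frac{(A_{i,:}x-b_i)^2}{2\|A_{i,:}\|^2},\qquad \pi_i=\frac{\|A_{i,:}\|^2}{\|A\|_F^2}.
\]
Then $f(x)=\|Ax-b\|^2/(2\|A\|_F^2)$, and RKAS minimizes $f$ on $x^k+\Span\{A_{i_k,:}^\top\}$.

\begin{theorem}[\cite{ZHSX}, Theorem 3.1]\label{rkas}
For every linear system, RKAS started at $x^0=0$ satisfies
\[
\E\|Ax^k-AA^\dagger b\|^2\le(1-\beta)^k\|AA^\dagger b\|^2,\qquad \beta:=\frac{\sigma_{\min}^4(A)}{\|A\|_2^2\|A\|_F^2}.
\]
\end{theorem}

\section{Adaptive stepsizes for SGD}

Algorithm~\ref{els} is the direct extension of RKAS to \eqref{prob}. The line minimizers exist because the level set is bounded.

\begin{algorithm}[htpb]
\caption{SGD with exact line search}\label{els}
\begin{algorithmic}[1]
\Require Initial point $x^0$.
\For{$k=0,1,\ldots$}
\State Draw $i_k$ from $\pi$ and set $g^k=\nabla f_{i_k}(x^k)$.
\State Let $x^{k+1}$ minimize $f$ on $x^k+\Span\{g^k\}$.
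\EndFor
\end{algorithmic}
\end{algorithm}

Our main results are the following two theorems.

\begin{theorem}\label{main}
Let $K\ge400$, $\tau\in[0,\infty]$, and
\[
B=N\min\big\{K,\,1+\sqrt{LD^2/\tau}\big\}.
\]
\begin{enumerate}
\item[(i)] There is a rule with tolerance $\tau$ that, on every problem in $\mathcal F(L,\sigma,D)$, reaches an $\eps$-solution within $CB$ steps with probability at least $1/2$. It uses only $L,\sigma,D,\eps,\tau$ and values of $f$ on the current line. For $\tau=0$, one can take Algorithm~\ref{els}.
\item[(ii)] Rules with tolerance $\tau$ need $cB$ samples on $\mathcal F(L,\sigma,D)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{main-sc}
Let $\kappa\ge8$, $\Delta\ge8\eps$, and
\[
B=\kappa\Big(\kappa\log\frac\Delta\eps+\frac{\sigma^2}{\mu\eps}\Big).
\]
On $\mathcal F_\mu(L,\sigma,\Delta)$, Algorithm~\ref{els} reaches an $\eps$-solution within $CB$ steps with probability at least $1/2$. Descent rules need $cB$ samples on this class, even if all $f_i$ are quadratic.
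\end{theorem}

\subsection{A geometric interpretation}\label{geo}
The obstruction is a valley with a gentle floor and steep walls. Write $x=(y,s)\in\R\times\R^d$. For $K\ge400$ and $\ell\in[L/2,L]$, define
\begin{equation}\label{valley}
F_\ell(y,s)=\gamma y+\frac\ell2\big(y_-^2+\|s\|^2\big),\qquad \gamma=\frac{8\eps}{D},\qquad x^0=(D/2,0).
\end{equation}
The minimizer is $(y^*,0)$ with $y^*=-\gamma/\ell\in[-0.04D,0]$. We have
\begin{equation}\label{valley2}
\delta(x^0)=4\eps+\frac{\gamma^2}{2\ell}\le5\eps,\qquad \delta(y,s)\ge2\eps\quad\text{for } y\ge D/4 .
\end{equation}
On the initial level set, $y\le D/2$, and both $y^*-y$ and $\|s\|$ are at most $\sqrt{10\eps/\ell}\le0.23D$. Thus \eqref{level} holds. We also use the minorant $\tilde F(y,s)=\gamma y+\frac L2\|s\|^2$ of $F_L$, which equals $F_L$ for $y\ge0$.

A descent step stays on a chord of the current level set. Noise can make every available chord short while keeping the gradient estimate unbiased. For a general stochastic oracle, which need not come from a sum in $\mathcal F$, this already happens in the plane with bounded noise.

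\begin{proposition}\label{plane}
Let $K\ge400$, $\eps\le\sigma D/48$, $d=1$, and $f=F_L$. There are vector fields $g_+,g_-$ on $\R^2$ with $\frac12(g_++g_-)=\nabla f$ and $\|g_\pm-\nabla f\|\le\sigma$ that have the following property. Every sequence of steps along $g_+$ or $g_-$ that starts at $x^0$ and never increases $f$ takes at least $2^{-16}L\sigma^2D^4/\eps^3$ steps to reach an $\eps$-solution.
\end{proposition}

\begin{proof}
Let $r=6\gamma^2/(L\sigma)$, so that $Lr\le\gamma\le\sigma/6$. For $y\ge0$ and $|s|\le r$, set
\[
v_\pm=\Big(-\frac{L}{2\gamma}(s\pm r),\,1\Big),\qquad
g_\pm=\Big(Ls\mp\frac{2\gamma^2+L^2s^2}{Lr}\Big)v_\pm .
\]
Elsewhere set $g_\pm=\nabla f$. In the strip, direct calculation gives $\frac12(g_++g_-)=(\gamma,Ls)$ and $\|g_\pm\|\le\sqrt2(\sigma/6+\sigma/2)\le\sigma$. Hence $\|g_\pm-\nabla f\|=\frac12\|g_+-g_-\|\le\sigma$. Since $f\ge\tilde F$,
\[
f(x+tv_\pm)-f(x)\ge\tfrac L2\,t\,(t+s\mp r).
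\]
A descent step therefore has $t$ between $0$ and $\pm r-s$. It preserves $|s|\le r$ and changes $y$ by at most $Lr^2/(2\gamma)=18\gamma^3/(L\sigma^2)$. By \eqref{valley2}, $y$ must decrease by more than $D/4$, which gives the claim.
\end{proof}

\subsection{Convergence analysis}
We first analyze Algorithm~\ref{els}.

\begin{theorem}\label{upper}
Algorithm~\ref{els} satisfies $\E\delta(x^k)\le\eps$ on $\mathcal F(L,\sigma,D)$ whenever $k\ge4NL_fD^2/\eps$. On $\mathcal F_\mu(L,\sigma,\Delta)$ with $\eps\le\Delta$, the same holds whenever
\[
k\ge\frac{L_f}{\mu}\Big(2\kappa\log\frac\Delta\eps+\frac{\sigma^2}{\mu\eps}\Big).
\]
\end{theorem}

\begin{proof}
The line search does at least as well as the best $\eta$ in \eqref{onestep}. Hence, unless $x^k$ is optimal,
\[
\E[\delta(x^{k+1})\mid x^k]\le\delta(x^k)-\frac{\|\nabla f(x^k)\|^4}{2L_fQ(x^k)} .
\]
On the level set, convexity gives $\|\nabla f\|\ge\delta/D$, and strong convexity gives $\|\nabla f\|^2\ge2\mu\delta$. The expected decrease is thus at least $\psi(\delta(x^k))$, where, respectively,
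\[
\psi(u)=\frac{u^4}{4L_fD^4(2Lu+\sigma^2)}\qquad\text{or}\qquad
\psi(u)=\frac{\mu^2u^2}{L_f(2Lu+\sigma^2)} .
\]
Both functions are increasing. They are convex because $v^2/w$ is jointly convex and increasing in $v\ge0$. By Jensen's inequality, $E_k=\E\delta(x^k)$ satisfies $E_{k+1}\le E_k-\psi(E_k)$. If $E_k>\eps$, it follows that
\[
k\le\int_{E_k}^{E_0}\frac{du}{\psi(u)}<\int_\eps^{E_0}\frac{du}{\psi(u)} .
\]
In each case the last integral is at most the stated bound.
\end{proof}

For a positive tolerance, we follow Algorithm~\ref{els} by constant steps and reject those that increase $f$ too much. This test is known as threshold accepting \cite{DS}. Rejection biases the step. The proof shows that the bias is large only when $\|\nabla f\|$ is large, and the decrease of $f$ then compensates for it.

\begin{theorem}\label{tol}
Consider a problem in $\mathcal F(L,\sigma,D)$, and suppose that $q=\sqrt{LD^2/\tau}$ lies in $[1,K]$. Run Algorithm~\ref{els} for $\lceil4qN\rceil$ steps, and afterwards use
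\[
\alpha_k=\begin{cases}\eta&\text{if } f(x^k-\eta g^k)\le f(x^k)+\tau,\\ 0&\text{otherwise},\end{cases}
\qquad \eta=\frac{D^2}{256\,q\,\eps N}.
\]
With probability at least $5/8$, an $\eps$-solution is reached within $\lceil2048qN\rceil$ further steps.
\end{theorem}

\begin{proof}
Let $\Phi(x)=\|x-x^*\|^2+q\delta(x)/L$. Apply Theorem~\ref{upper} with accuracy $LD^2/q\ge\eps$. Together with \eqref{level}, it gives $\E\Phi\le2D^2$ at the end of the first phase.

Consider a step $x\mapsto x'$ of the second phase with sampled gradient $g$. Write $\delta=\delta(x)$, $Q=Q(x)$, $G=\|\nabla f(x)\|$, and $\rho=\|x-x^*\|$. Assume $\delta>\eps$ and $\rho\le4D$. Then $Q\le4\delta(L+\sigma^2/\eps)=4\delta\eps N/D^2$, so
\begin{equation}\label{etaQ}
\eta Q\le\frac{\delta}{64q}.
\end{equation}
A rejection implies $\eta G\|g\|+\frac L2\eta^2\|g\|^2>\tau$, and one of these two terms then exceeds $\tau/2$. The indicator $I$ of rejection therefore satisfies
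\[
I\le\eta\|g\|\Big(\frac{2G}{\tau}+\sqrt{\frac L\tau}\Big)=\eta\|g\|\Big(\frac{2Gq^2}{LD^2}+\frac qD\Big).
\]
Since $\langle\nabla f(x),x-x^*\rangle\ge\delta$, we obtain
\begin{align*}
\E\|x'-x^*\|^2&\le\rho^2-2\eta\delta+\eta^2Q+2\eta\rho\,\E\big[I\|g\|\big]\\
&\le\rho^2-2\eta\delta+\eta^2Q\Big(1+\frac{2\rho q}{D}+\frac{4\rho Gq^2}{LD^2}\Big)\\
&\le\rho^2-2\eta\delta+\frac{9}{64}\eta\delta+\frac{\eta qG^2}{L}.
\end{align*}
The last line uses \eqref{etaQ}, $q\ge1$, $\rho\le4D$, and $\delta\le\rho G$. Whether or not the step is accepted, $f(x')\le f(x-\eta g)$. Thus \eqref{onestep} and \eqref{etaQ} give
\[
\frac qL\E\delta(x')\le\frac qL\delta-\frac{\eta qG^2}{L}+\frac{\eta\delta}{128}.
\]
Adding the two bounds yields $\E\Phi(x')\le\Phi(x)-\eta\eps$.

Count time from the start of the second phase, and let $S$ be the first time at which $\delta\le\eps$ or $\rho>4D$. Then
\[
\E\Phi(x^{\min\{S,k\}})+\eta\eps\,\E\min\{S,k\}\le2D^2 .
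\]
The probability of stopping by time $k$ with $\rho>4D$ is therefore at most $1/8$. The probability that $S>k$ is at most $1/4$ once $k\ge8D^2/(\eta\eps)=2048qN$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{main} and~\ref{main-sc}]
Let $q=\sqrt{LD^2/\tau}$. If $q>K$, apply Theorem~\ref{upper} with accuracy $\eps/2$ and use Markov's inequality. The same argument covers Theorem~\ref{main-sc}. If $1\le q\le K$, apply Theorem~\ref{tol}. If $q<1$, apply it with the smaller tolerance $LD^2$.
\end{proof}

\subsection{Lower bounds}\label{lower}
We now realize the valley as a finite sum of smooth convex functions. The construction uses two familiar devices from oracle complexity: new orthogonal directions \cite{NY} and rarely informative samples \cite{WS,ACD}. Here they restrict movement rather than hide information. Every sample that moves $y$ also climbs a wall that has not been touched before.

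Let $x=(y,s)\in\R\times\R^d$, $s^0=0$, and $0<p\le1/2$. There is one \emph{inner} component $f_0$, drawn with probability $1-p$. For each \emph{label} $j\in[d]$, there are two \emph{outer} components $f_{j,\pm}$, each drawn with probability $p/(2d)$. We use three choices:
\[
\renewcommand\arraystretch{1.4}
\begin{array}{llll}
\text{(A)}& f_0=\frac L2\|s\|^2, & f_{j,\pm}=\frac L4(y\pm s_j)^2, & h(y)=\frac{pL}4y^2;\\
\text{(B)}& f_0=\frac L2(\|s\|^2+y_-^2), & f_{j,\pm}=\frac\gamma p(y\pm s_j), & h(y)=\gamma y+\frac\ell2y_-^2;\\
\text{(C)}& f_0=\frac L2\|s\|^2, & f_{j,\pm}=\mu y^2\pm\sigma s_j, & h(y)=\frac\mu2y^2.
\end{array}
\]
In (C) we require $p=1/2$, $\sigma>0$, and $2\mu\le L$. In each case the components are convex and $L$-smooth, and
\[
f(y,s)=h(y)+\frac\ell2\|s\|^2\qquad\text{with }\ell\in[L/2,L].
\]
For $y\ge0$, the inner gradient is $(0,Ls)$. An outer gradient is a multiple of $(\theta,\pm e_j)$, where $\theta=1$ in (A) and (B), and $\theta=2\mu y/\sigma$ in (C).

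Let $J$ be the number of outer components among the first $k$ samples, so that $\E J=pk$. A union bound over pairs gives
\begin{equation}\label{collision}
\Pr(\text{a label is repeated among the first $k$ samples})\le\frac{(pk)^2}{2d}.
\end{equation}
Let $\mathcal E_k$ be the event that no label is repeated and $J\le4pk$. We take $d\ge4k^2$, so that $\Pr(\mathcal E_k)\ge5/8$. This event depends only on the indices, and the arguments below hold pathwise on it. That is why knowledge of future samples does not help.

\begin{lemma}\label{key}
Suppose that no label is repeated among $i_0,\ldots,i_t$ and that $y^0,\ldots,y^t\ge0$. If $i_t$ is inner, then $y^{t+1}=y^t$. If $i_t$ is outer and the step has tolerance $\tau$, then
\[
|y^{t+1}-y^t|\le\theta\Big(\frac{2\theta|h'(y^t)|}{\ell}+\sqrt{\frac{2\tau}{\ell}}\Big).
\]
\end{lemma}

\begin{proof}
An inner step only rescales $s$, and an outer step with label $j$ changes only $y$ and $s_j$. Hence $s^t$ is supported on the labels drawn earlier. For a new label $j$, put $u=|s_j^{t+1}|$. Then $|y^{t+1}-y^t|=\theta u$, and convexity of $h$ gives
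\[
\tau\ge f(x^{t+1})-f(x^t)\ge\frac\ell2u^2-|h'(y^t)|\theta u .
\]
Solving this inequality for $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
If $K\ge\sigma^2D^2/\eps^2$, take (A) with $p=32/K$ and $y^0=D$. All component gradients vanish at $x^*=0$. Also $h(y)=8\eps y^2/D^2$, and \eqref{level} holds because $h''\le\ell$.

Otherwise, take (B) with $\gamma=8\eps/D$, $y^0=D/2$, and $p=3\gamma^2/\sigma^2\le192/400$. Then $f=F_\ell$, so \eqref{level} holds by Section~\ref{geo}. The variance at the minimizer is $\gamma^2/(1-p)+2\gamma^2/p\le\sigma^2$.

In both cases the problem belongs to $\mathcal F(L,\sigma,D)$, and
\begin{equation}\label{params}
\theta=1,\qquad p\le384/N,\qquad \delta(x^0)\le8\eps .
\end{equation}
On the slab $\mathcal S=\{|y-y^0|\le D/4\}$, we have $y>0$, $\delta>\eps$, and $|h'|\le20\eps/D$.

Let $q=\sqrt{LD^2/\tau}$. By Lemma~\ref{key}, as long as the iterates stay in $\mathcal S$, an outer step with a new label moves $y$ by at most
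\[
\frac{80D}{K}+\frac{2D}{q}\le\frac{82D}{\min\{K,q\}} .
\]
Suppose that
\[
k<\frac{N}{1536}\max\Big\{1,\frac{\min\{K,q\}}{328}\Big\}.
\]
On $\mathcal E_k$, either $J=0$ or $J\le\min\{K,q\}/328$. In either case $x^0,\ldots,x^k\in\mathcal S$, so none of them is an $\eps$-solution. The displayed threshold is at least $cB$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main-sc}]
It suffices to treat the two terms of $B$ separately.

First take (A) with $p=2/\kappa$ and $y^0=\sqrt{2\Delta/\mu}$, so that $h(y)=\mu y^2/2$. By Lemma~\ref{key}, an outer step with a new label gives $y^{t+1}\ge(1-4/\kappa)y^t\ge e^{-8/\kappa}y^t$. On $\mathcal E_k$,
\[
\delta(x^k)\ge\Delta e^{-16J/\kappa}\ge\Delta e^{-128k/\kappa^2},
\]
which exceeds $\eps$ for $k<\kappa^2\log(\Delta/\eps)/128$.

Next, if $\sigma>0$, take (C) with $y^0=R:=4\sqrt{\eps/\mu}$, so that $\delta(x^0)=8\eps$. For $|y-R|\le R/2$, we have $\delta\ge2\eps$, $\theta\le3\mu R/\sigma$, and $|h'|\le3\mu R/2$. On $\mathcal E_k$, each step from this region moves $y$ by at most $54\mu^3R^3/(L\sigma^2)$. Hence the iterates stay in it for $k\le\kappa\sigma^2/(1728\mu\eps)$.
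\end{proof}

\subsection{The relationship between RKAS and other descent rules}
In \cite{ZHSX}, RKAS is described as residual-minimizing and REK as approximately error-minimizing. The next theorem shows that, in high dimension, their gap is already forced by the requirement that the residual never increase.

\begin{theorem}\label{kacz}
For every $\chi\ge2$ and $d\ge1$, there is an inconsistent system with $A\in\R^{3d\times(d+1)}$ and $\|A\|_2^2/\sigma_{\min}^2(A)=\chi$ that has the following property. Let $x^0=0$ and $x^{k+1}\in x^k+\Span\{A_{i_k,:}^\top\}$, with rows sampled as in RKAS. If $\|Ax^k-b\|$ never increases, then for all $k$,
\[
\frac{\E\|Ax^k-AA^\dagger b\|^2}{\|AA^\dagger b\|^2}\ge e^{-9\beta k}-\frac{2\chi^2(\beta k)^2}{d},
\]
where $\beta$ is defined in Theorem~\ref{rkas}.
\end{theorem}

\begin{proof}
Index the coordinates by $0,\ldots,d$. Take the rows $e_j$ and $\omega(e_0\pm e_j)$ for $j\in[d]$, where $\omega^2=1/(2d\chi-2)$. Then $A^\top A=\operatorname{diag}(a,\chi aI_d)$ with $a=2d\omega^2$. Let $b=Ae_0+b^\perp$ with $0\ne b^\perp\in\operatorname{Null}(A^\top)$. Writing $e_0-x=(y,s)$, we have
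\[
\|Ax-b\|^2=a\big(y^2+\chi\|s\|^2\big)+\|b^\perp\|^2,\qquad (y^0,s^0)=(1,0).
\]

A step along $e_j$ changes only $s_j$ and cannot increase $|s_j|$. Call the other rows outer. They are drawn with total probability $p=2a/\|A\|_F^2=2\chi\beta$. An outer step with a new label $j$ starts from $s_j=0$ and changes $y$ and $s_j$ by the same absolute amount $u$. Descent forces $(1+\chi)u\le2|y|$. Thus $|y|$ is multiplied by at least
\[
\zeta=\frac{\chi-1}{\chi+1}\ge3^{-2/\chi}.
\]
If no label is repeated, the relative error is at least $(y^k)^2\ge\zeta^{2J}$. By Jensen's inequality and \eqref{collision}, its expectation is at least $\zeta^{2pk}-(pk)^2/(2d)$. Substituting $p=2\chi\beta$ and using $8\log3<9$ completes the proof.
\end{proof}

For fixed $\chi$ and bounded $\beta k$, the last term vanishes as $d\to\infty$. Hence no descent rule improves the exponent in Theorem~\ref{rkas} by more than a factor of $9$ uniformly over all systems.

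\section{Larger search spaces}

Fix $\lambda\in(0,1)$. We say that a step $x\mapsto x'$ has \emph{sufficient decrease} if at least one of the following holds:
\begin{enumerate}
\item[(a)] $x'$ minimizes $f$ on an affine subspace through $x$;
\item[(b)] $f(x')\le f(x)+\lambda\langle\nabla f(x),x'-x\rangle$;
\item[(c)] $f(x')\le f(x)-\lambda L\|x'-x\|^2$.
\end{enumerate}
Condition (b) is Armijo's. Condition (c) covers the sampled test $f(x-\alpha g)\le f(x)-\lambda\alpha\|g\|^2$ with $0<\alpha\le1/L$.

For $f=h(y)+\frac\ell2\|s\|^2$ with $h$ convex and $\ell\le L$, each condition implies
\begin{equation}\label{suff}
f(x)-f(x')\ge\frac{\lambda\ell}{2}\|s'-s\|^2 .
\end{equation}
Indeed, $f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac\ell2\|s'-s\|^2$. In case (a), exchange $x$ and $x'$ and use $\langle\nabla f(x'),x-x'\rangle=0$. In case (b), the same inequality gives $-(1-\lambda)\langle\nabla f(x),x'-x\rangle\ge\frac\ell2\|s'-s\|^2$, which we substitute into (b). Case (c) is immediate.

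\subsection{Mini-batches}
At iteration $t$, a \emph{batch method} takes any number of further indices from the sampled sequence, evaluates their gradients at $x^t$, and moves by any linear combination of them.

\begin{theorem}\label{batch}
Let $K\ge400$. The following hold on $\mathcal F(L,\sigma,D)$.
\begin{enumerate}
\item[(i)] Batch methods whose steps all have sufficient decrease need $c\lambda NK$ samples.
\item[(ii)] Batch methods with $f(x^t)\le f(x^0)+\tau$ for all $t$ need $cN\sqrt{LD^2/(\eps+\tau)}$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the problem satisfying \eqref{params}. Suppose that $\mathcal E_k$ holds and that the method leaves $\mathcal S$ using at most $k$ samples. Up to and including the first exit, each step has the form
\[
s^{t+1}-s^t=a_ts^t+\sum_jz_je_j,\qquad |y^{t+1}-y^t|\le\sum_j|z_j|,
\]
where $j$ runs over the labels in the batch and $s_j^t=0$ for these labels. Summing over all such steps gives $\sum_j|z_j|>D/4$, with at most $J$ terms.

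In case (i), \eqref{suff} yields $\sum_jz_j^2\le2\delta(x^0)/(\lambda\ell)\le32\eps/(\lambda L)$. The Cauchy--Schwarz inequality then gives $J>\lambda K/512$. In case (ii), $\frac\ell2z_j^2\le\delta(x^{t+1})\le8\eps+\tau$, so $J>\frac18\sqrt{LD^2/(8\eps+\tau)}$. Both claims follow from $J\le1536k/N$.
\end{proof}

Part (ii) with $\tau=0$ covers every nonmonotone line search whose reference value is a maximum or an average of earlier objective values. For $\sigma>0$, such batch methods need at least order $\eps^{-5/2}$ samples.

\subsection{Momentum and limited memory}
Part (i) of the next theorem includes, for $M=1$, the heavy ball method with both coefficients optimized exactly.

\begin{theorem}\label{memory}
Let $K\ge400$ and $M\ge1$, and consider methods that sample one gradient per step. The following hold on $\mathcal F(L,\sigma,D)$.
\begin{enumerate}
\item[(i)] Suppose $M\le\sigma^2D^2/(256\eps^2)$. The method that minimizes $f$ exactly along the span of $g^k$ and its last $M$ steps needs $cL\sigma^2D^4/\eps^3$ samples.
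\item[(ii)] Suppose $M\le\sigma^2/(40L\eps)$. Methods whose steps have sufficient decrease and lie in the span of the latest $M$ sampled gradients need $c\lambda L\sigma^2D^4/(M\eps^3)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $f=F_L$ from \eqref{valley}, with the $2d$ equally likely components $F_L\pm\sigma s_j$. For large $d$, with probability at least $7/8$ no label is repeated during the steps under consideration. We work on this event. While $y^k\ge0$, we have $g^k=(\gamma,Ls^k\pm\sigma e_j)$ with a new label $j$.

(i) We first run the method on $\tilde F$. Put $H_t=\|\nabla\tilde F(x^t)\|^2=\gamma^2+L^2\|s^t\|^2$. We show by induction that $x^{t+1}=x^t-\alpha_tw^t$ with $w^t=(u_t,v^t)$, where
\begin{equation}\label{ind}
H_t\le4\gamma^2,\qquad 0<u_t\le2\gamma,\qquad \|v^t\|\ge\sigma,\qquad 0<\alpha_t\le\frac{4\gamma^2}{L\sigma^2},
\end{equation}
and $v^t\perp v^{t'}$ for $0<|t-t'|\le M$. Note that $H_0=\gamma^2$ and $4M\gamma^2\le\sigma^2$.

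Let $\mathcal I$ index the last $\min\{M,k\}$ steps before time $k$. For $t\in\mathcal I$, the vector $w^t$ lies in the previous search space, so it is orthogonal to $\nabla\tilde F(x^k)$. That is, $L\langle s^k,v^t\rangle=-\gamma u_t$. Define
\[
w^k=g^k+\sum_{t\in\mathcal I}\frac{\gamma u_t}{\|v^t\|^2}\,w^t .
\]
Then $v^k\perp v^t$ for $t\in\mathcal I$, and $\|v^k\|\ge\sigma$ because the label is new. Moreover,
\[
0<u_k=\gamma\Big(1+\sum_{t\in\mathcal I}\frac{u_t^2}{\|v^t\|^2}\Big)\le2\gamma,\qquad \langle\nabla\tilde F(x^k),w^k\rangle=H_k .
\]
In the basis formed by $w^k$ and the $w^t$, $t\in\mathcal I$, the restriction of $\tilde F$ is a separable strictly convex quadratic. Its minimizer is $x^k-\alpha_kw^k$, where
\[
\alpha_k=\frac{H_k}{L\|v^k\|^2}\le\frac{4\gamma^2}{L\sigma^2}\le\frac1L .
\]
Using $L\langle s^k,v^k\rangle=H_k-\gamma u_k$, we obtain
\[
H_{k+1}=(1-L\alpha_k)H_k+L\alpha_k\cdot2\gamma u_k\le4\gamma^2 .
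\]
This proves \eqref{ind}. Each step lowers $y$ by at most $8\gamma^3/(L\sigma^2)$, so $y^k\ge D/4$ for $k\le2^{-14}L\sigma^2D^4/\eps^3$. Since $F_L\ge\tilde F$ with equality for $y\ge0$, these are also the iterates on $F_L$. Now apply \eqref{valley2}.

(ii) By descent and \eqref{valley2}, $L^2\|s^t\|^2\le10L\eps$. Consider a step $x'-x=\sum_tz_tg^t$, with at most $M$ terms, up to and including the first one that takes $y$ below $D/4$. Then
\[
|y'-y|\le\gamma\sqrt M\|z\|,\qquad
\|s'-s\|\ge\big(\sigma-\sqrt{10ML\eps}\big)\|z\|\ge\frac\sigma2\|z\| .
\]
By \eqref{suff}, the sum of $\|s'-s\|^2$ over all steps is at most $10\eps/(\lambda L)$. If $y$ falls below $D/4$ within $k$ steps, the Cauchy--Schwarz inequality gives
\[
\frac{D^2}{16}\le\frac{4\gamma^2Mk}{\sigma^2}\cdot\frac{10\eps}{\lambda L},
\]
which is the claimed bound.
\end{proof}

\subsection{A descent method without the loss}
The loss disappears if the search space summarizes the whole past. For sets of \emph{anchors} $\mathcal A_k\subset\{0,\ldots,k\}$, consider Algorithm~\ref{anch}. We use
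\[
\mathcal A_k=\{0,k\}\qquad\text{or}\qquad \mathcal A_k=\big\{2^l\lfloor k/2^l\rfloor:\ l=0,1,\ldots\big\}.
\]
The first choice gives a search space of dimension at most three. The second, \emph{dyadic}, choice gives dimension $O(\log(k+2))$. Neither involves $L$, $\mu$, $\sigma$, $D$, or $\eps$.

\begin{algorithm}[htpb]
\caption{SGD with anchored search}\label{anch}
\begin{algorithmic}[1]
\Require Initial point $x^0$.
\For{$k=0,1,\ldots$}
\State Draw $i_k$ from $\pi$ and set $g^k=\nabla f_{i_k}(x^k)$.
\State Set $V_k=\Span\{x^k-x^j,\ g^j+\cdots+g^k:\ j\in\mathcal A_k\}$.
\State Let $x^{k+1}$ minimize $f$ on $x^k+V_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The proof below adapts the orthogonality argument of \cite{Nem,NZ} to sampled gradients. Subspace searches with anchors were combined with SGD experimentally in \cite{RHGZ}, and dyadic intervals are a standard tool in online learning \cite{DGS}.

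\begin{theorem}\label{fix}
Algorithm~\ref{anch} never increases $f$. With either choice of anchors, on $\mathcal F(L,\sigma,D)$ and for all $k\ge1$,
\[
\E\delta(x^k)\le\frac{4L\|x^0-x^*\|^2}{k}+\sigma\|x^0-x^*\|\sqrt{\frac2k}.
\]
With dyadic anchors, on $\mathcal F_\mu(L,\sigma,\Delta)$ and for all $k\ge256\kappa$,
\[
\E\delta(x^k)\le4^{-k/(512\kappa)}\Delta+\frac{128\sigma^2}{\mu k}.
\]
\end{theorem}

\begin{proof}
Descent holds because $x^k$ is feasible in each minimization. Write $E_k=\E\delta(x^k)$.

Suppose that $j\in\mathcal A_k$ for all $j\le k<j+T$, and put $S^k=g^j+\cdots+g^{k-1}$. For $j<k\le j+T$, both $x^k-x^j$ and $S^k$ belong to $V_{k-1}$. They are therefore orthogonal to $\nabla f(x^k)$, and for $k=j$ they vanish. Consequently, for $j\le k<j+T$,
\[
\delta(x^k)\le\langle\nabla f(x^k),x^j-x^*\rangle,\qquad
\E\|S^{k+1}\|^2=\E\|S^k\|^2+\E\|g^k\|^2 .
\]
Let $Z=E_j+\cdots+E_{j+T-1}$ and $R_j^2=\E\|x^j-x^*\|^2$. Summing and using \eqref{second}, we get
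\[
Z\le\E\langle S^{j+T},x^j-x^*\rangle\le R_j\sqrt{4LZ+2\sigma^2T}.
\]
Thus $Z\le4LR_j^2+\sigma R_j\sqrt{2T}$. By descent,
\begin{equation}\label{window}
E_{j+T}\le\frac{4LR_j^2}{T}+\sigma R_j\sqrt{\frac2T}.
\end{equation}
Taking $j=0$ proves the first bound.

With dyadic anchors, \eqref{window} applies whenever $T$ is a power of two that divides $j$. Strong convexity gives $R_j^2\le2E_j/\mu$. For $T\ge64\kappa$, it follows that
\begin{equation}\label{contract}
E_{j+T}\le\frac18E_j+2\sigma\sqrt{\frac{E_j}{\mu T}}\le\frac14E_j+\frac{8\sigma^2}{\mu T}.
\end{equation}
Choose powers of two $T_0\in[64\kappa,128\kappa)$ and $P\in(k/4,k/2]$, so that $T_0\le P$. We claim that
\[
E_{P+T}\le4^{-P/T_0}\Delta+\frac{32\sigma^2}{\mu T},\qquad T=T_0,2T_0,4T_0,\ldots,P .
\]
For $T=T_0$, apply \eqref{contract} to consecutive windows of length $T_0$. To pass from $T$ to $2T$, apply it with $j=P+T$. The case $T=P$, together with $E_k\le E_{2P}$, proves the second bound.
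\end{proof}

\begin{remark}
For a linear system, add the row $A_{i_k,:}^\top$ to $V_k$; this changes nothing unless $g^k=0$. Each step then decreases the residual at least as much as an RKAS step. The one-step estimate behind Theorem~\ref{rkas} therefore still applies, and the bounds of Theorems~\ref{rkas} and~\ref{fix} hold simultaneously on $\operatorname{Range}(A^\top)$. With $\mathcal A_k=\{0,k\}$ and $AA^\top$ stored, a step is a least-squares problem in at most three unknowns and costs $O(m+n)$ operations.
\end{remark}

\section{Concluding remarks}

On finite sums of smooth convex functions, the stepsize of RKAS is worst-case optimal among all stepsizes that guarantee descent, up to absolute constants. The guarantee itself costs a factor $LD^2/\eps$ in the convex case and $L/\mu$ in the strongly convex case. This cost can be removed by allowing large increases of the objective, or by searching along directions that summarize the past.

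Three limitations should be stated. First, the lower bounds for finite sums use a dimension that grows with the parameters. Proposition~\ref{plane} needs only the plane, but it uses a general oracle, so the complexity of descent rules for smooth convex sums in fixed dimension remains open. Second, for batch methods that guarantee descent but not sufficient decrease, our results place the complexity only between $cN\sqrt K$ and $CNK$. Third, the upper bounds count sampled gradients and assume exact access to $f$, as RKAS does. They are not bounds on running time, and we report no numerical experiments.

\end{document}
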